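# Sharp limits for line search in interior-point algorithms for semidefinite optimization based on the kernel function $(t-1)^2$

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Liu and Bi analyzed a full Nesterov–Todd step infeasible interior-point algorithm whose centering step is induced by the kernel function $(t-1)^2$. This step is known to converge when the barrier function satisfies $\Psi<1$, and they proposed a large-update version as future work. We prove that, with exact line search on $(0,1]$, the step converges from every strictly feasible point with $\Psi<2$. The constant $2$ is sharp: at every level above $2$ there is an open set of $3\times3$ problems and starting points whose iterates converge to a nonoptimal boundary point. At every level above $1$ the same happens for the ratio test, if its fraction is close enough to $1$. For a barrier update $\theta$, even order $n$ with $n\theta^2\ge18$, and a centering threshold at most $n\theta^2/7$, we also construct a problem on which the first update needs $\Omega(n\theta^2)$ centering steps, whatever the step sizes. If $n\theta^2$ is large, exact line search never completes that update.

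## 1 Introduction

Primal-dual interior-point methods (IPMs) are the standard tool for semidefinite optimization (SDO), and many of them use the scaling of Nesterov and Todd (NT) [11]. They alternate between multiplying a barrier parameter by $1-\theta$ and returning to the central path. Full-step methods keep $\theta$ so small that no step size has to be chosen. Large-update methods take $\theta$ constant and return by damped steps.

Peng et al. [12] and Bai et al. [3] derived search directions from kernel functions. If the kernel tends to infinity at zero, then descent of the associated barrier function keeps the iterates away from the boundary. Bai et al. [2] treated a kernel that is finite at zero. It contains a parameter, which they chose so large that the relevant level sets still avoid the boundary.

Roos [13] introduced a full-step infeasible IPM (IIPM) for linear optimization (LO). Mansouri and Roos [8] carried it over to SDO, and Kheirfam [7] gave a version with a simpler feasibility step. Wang, Liu and Bi [17] combined that step with the centering step induced by

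$$\psi(t)=(t-1)^2. \tag{1}$$

The resulting direction is that of Darvay [5], which Wang and Bai [16] extended to SDO. Full steps along it converge quadratically when the barrier function $\Psi$ is below $1$; see [5,16] and [17, Theorem 5.1]. The analysis in [17] stays in this region by taking $\theta=1/(13n)$. That paper ends by proposing a large-update IIPM for SDO with this kernel, in the spirit of Asadi and Roos [1].

Such a method has to center from points with $\Psi\ge1$, where the level sets can meet the boundary of the cone. Our purpose is to determine how far this is possible. We obtain three results.

- Exact line search on $(0,1]$ enlarges the region of convergence from $\Psi<1$ to $\Psi<2$. The iteration bound involves the smallest eigenvalue of the scaled starting point, but not the dimension (Theorem 4.1).
- The constant $2$ cannot be increased. For the ratio test with fractions arbitrarily close to $1$, even the constant $1$ cannot be increased. Both failures occur for $n=3$ and survive small perturbations of the data and the starting point (Theorem 4.2).
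- A short step size reaches $\Psi<1$ from any level $\Psi_0$. It takes $O(\Psi_0)$ steps if the eigenvalues of the scaled starting point are bounded away from zero (Theorem 5.1). Both the step size and the count are optimal up to constant factors, already in the first main iteration of the IIPM (Theorem 5.2).

Convergence to a wrong boundary point is known for other methods. Mascarenhas [9] found it for affine scaling in LO with the fraction $0.999$. Muramatsu and Vanderbei [10] found it in SDO for several primal-dual affine-scaling directions other than the NT direction. Those directions have no centering term, whereas ours is a pure centering direction. Wächter and Biegler [15] trapped line-search IPMs for nonlinear optimization with a parabolic constraint, and Sect. 5 uses a similar geometry. Regarding lower bounds, Todd and Ye [14] proved one of order $n^{1/3}$ for long-step methods in LO, and Gu and Roos [6] refuted a conjecture that would have improved the bound in [13]. We know of no earlier determination of the region of convergence of Darvay's direction under line search.

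Section 2 recalls the algorithm, and Sect. 3 studies the barrier function along the centering direction. Section 4 finds the regions of convergence, and Sect. 5 treats a large update. A small example follows in Sect. 6, and Sect. 7 concludes.

We write $\mathcal S^n$ and $\mathcal S^n_{++}$ for the symmetric and the positive definite matrices of order $n$. The inner product is $\langle A,B\rangle=\mathrm{Tr}(A^TB)$, and $\|\cdot\|$ is the Frobenius or Euclidean norm. The matrix $E_{ij}$ has a one in position $(i,j)$ and zeros elsewhere, and $\mathrm{diag}(\cdot)$ denotes a block diagonal matrix.

## 2 Preliminaries

### 2.1 The perturbed problems

Let $A_1,\dots,A_m\in\mathcal S^n$ be linearly independent, and consider

$$(P)\quad\min\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\quad\max\Big\{b^Ty:\ \sum_iy_iA_i+S=C,\ S\succeq0\Big\}.$$

The IIPM of [17] assumes that there is an optimal solution with

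$$\langle X^*,S^*\rangle=0,\qquad X^*+S^*\preceq\zeta I, \tag{2}$$

and starts from $(\zeta I,0,\zeta I)$. The initial residuals are $(r_b^0)_i=b_i-\zeta\,\mathrm{Tr}A_i$ and $R_C^0=C-\zeta I$. The perturbed problems $(P_\nu)$ and $(D_\nu)$ have the data $b-\nu r_b^0$ and $C-\nu R_C^0$ in place of $b$ and $C$.

The NT scaling matrix of $X,S\succ0$ is the unique $P\succ0$ with $PSP=X$. It depends smoothly on $(X,S)$. The feasibility step passes from $\nu$ to $(1-\theta)\nu$ and solves

$$\langle A_i,\Delta^fX\rangle=\theta\nu(r_b^0)_i,\quad \sum_i\Delta^fy_iA_i+\Delta^fS=\theta\nu R_C^0,\quad \Delta^fX+P\Delta^fSP=0. \tag{3}$$

### 2.2 The centering step

For $\mu>0$ the barrier function is $\Psi=\sum_i\psi\big(\sqrt{\lambda_i(XS)/\mu}\big)$, and we put $\delta=\sqrt\Psi$. The centering direction of [17] is the unique solution of

$$\langle A_i,\Delta X\rangle=0,\quad \sum_i\Delta y_iA_i+\Delta S=0,\quad \Delta X+P\Delta SP=2(\sqrt\mu P-X). \tag{4}$$

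This system does not involve $b$ or $C$, so results about it apply to the original and the perturbed problems alike. Both $\Psi$ and (4) are invariant under

$$X\mapsto\frac{G^{-1}XG^{-T}}{\sqrt\mu},\quad S\mapsto\frac{G^TSG}{\sqrt\mu},\quad A_i\mapsto G^TA_iG,\quad\mu\mapsto1 \tag{5}$$

for any nonsingular $G$. If $GG^T=P$, then $X$ and $S$ are mapped to the same matrix $V$, and $\Psi=\|I-V\|^2$. We assume $\Psi>0$ and define

$$\ell(V):=\min\{1,\lambda_{\min}(V)\}.$$

Let $\Pi$ be the orthogonal projector of $\mathcal S^n$ onto the span of the matrices $G^TA_iG$, and put

$$Q:=(I-V)-2\Pi(I-V),\qquad\text{so that}\quad\|Q\|^2=\Psi. \tag{6}$$

The scaled primal and dual directions are $I-V+Q$ and $I-V-Q$, and they are orthogonal. A step of size $\alpha$ therefore gives the scaled pair

$$X(\alpha)=W+\alpha Q,\qquad S(\alpha)=W-\alpha Q,\qquad W:=(1-\alpha)V+\alpha I. \tag{7}$$

### 2.3 Step sizes and the algorithm

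Let $[0,\bar\alpha)$ be the set of $\alpha\ge0$ for which $X(\alpha)\succ0$ and $S(\alpha)\succ0$. Let $f(\alpha)$ be the value of the barrier function at (7). We study two rules.

- **(E)** *Exact line search:* $\alpha$ minimizes $f$ over $(0,1]\cap(0,\bar\alpha)$.
- **(R)** *Ratio test with fraction $\gamma\in(0,1)$:* $\alpha=\min\{1,\gamma\bar\alpha\}$.

Since $f$ is bounded near the boundary, the existence of the minimizer in (E) has to be checked. The algorithm is given in Fig. 1. For $\alpha=1$ it is the algorithm of [17].

> **Input:** $\varepsilon>0$, $\theta\in(0,1)$, $\tau>0$, $\zeta>0$.
>
> Set $(X,y,S):=(\zeta I,0,\zeta I)$, $\mu:=\zeta^2$, $\nu:=1$.
>
> While $\langle X,S\rangle$ or the norm of a residual is at least $\varepsilon$:
>
> 1. Take the full feasibility step (3).
> 2. Multiply $\mu$ and $\nu$ by $1-\theta$.
> 3. While $\Psi>\tau$, take a step of size $\alpha\in(0,\bar\alpha)$ along (4).

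**Fig. 1** The IIPM with damped centering steps

## 3 The properties of the barrier function

For $0<\alpha<\bar\alpha$, let $Z$ be the NT scaling matrix of the pair (7), and define

$$V^+:=Z^{-1/2}X(\alpha)Z^{-1/2}=Z^{1/2}S(\alpha)Z^{1/2},\qquad\Sigma:=\tfrac12(Z^{1/2}-Z^{-1/2}).$$

Then $f(\alpha)=\langle X(\alpha),S(\alpha)\rangle-2\,\mathrm{Tr}V^++n$. The number $\mathrm{Tr}V^+$ is the fidelity of the two matrices. The next proof starts from its well-known variational formula; see [4].

**Lemma 3.1** *The function $f$ is smooth and convex, and*

$$f(\alpha)=(1-2\alpha)\Psi+2\,\mathrm{Tr}(W-V^+)\ge(1-2\alpha)\Psi, \tag{8}$$

$$\alpha f'(\alpha)=4\langle\Sigma^2,V+V^+\rangle-2\alpha\Psi. \tag{9}$$

*Proof* Smoothness follows from that of $Z$. For $Y\succ0$ put

$$L_Y(\beta):=\langle X(\beta),S(\beta)\rangle+n-\langle Y^{-1},X(\beta)\rangle-\langle Y,S(\beta)\rangle .$$

This function is affine in $\beta$, because the two directions are orthogonal. Writing $Y=Z^{1/2}RZ^{1/2}$, we have

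$$\langle Y^{-1},X(\alpha)\rangle+\langle Y,S(\alpha)\rangle=\langle R+R^{-1},V^+\rangle\ge2\,\mathrm{Tr}V^+,$$

with equality for $Y=Z$. Hence $f=\max_YL_Y$ is convex, and $L_Z$ is its tangent at $\alpha$.

A direct calculation gives $L_I(\beta)=(1-2\beta)\Psi$, which proves (8). Since $Z+Z^{-1}=2I+4\Sigma^2$, we also get

$$L_Z(0)=\Psi-4\langle\Sigma^2,V\rangle,\qquad L_Z(\alpha)=(1-2\alpha)\Psi+4\langle\Sigma^2,V^+\rangle .$$

Subtracting gives (9). □

**Lemma 3.2** *Let $V\succeq rI$ with $0<r\le1$, let $0<\alpha\le1$, and put $w=r+\alpha(1-r)$. If $\alpha\delta<w$, then $\alpha<\bar\alpha$ and*

$$\lambda_{\min}(V^+)^2\ge w^2-\alpha^2\Psi,\qquad f(\alpha)\le\Big(1-2\alpha+\frac{2\alpha^2}{r}\Big)\Psi .$$

*Moreover, if $\Psi<1$, then $\bar\alpha>1$ and $f(1)\le\Psi^2$.*

*Proof* We have $X(\alpha)\succeq wI+\alpha Q\succ0$ and $S(\alpha)\succeq wI-\alpha Q\succ0$. The smallest eigenvalue of a product of two positive definite matrices is monotone in each factor. This gives the first inequality.

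In an orthonormal eigenbasis of $Z$,

$$V^+_{ii}=\sqrt{X(\alpha)_{ii}S(\alpha)_{ii}}=\sqrt{W_{ii}^2-\alpha^2Q_{ii}^2}\ge W_{ii}-\alpha^2Q_{ii}^2/r .$$

Summing over $i$ and using (8) gives the second inequality.

The last statement is the known result for full steps. Indeed, $X(1)=I+Q$ and $S(1)=I-Q$, so

$$f(1)=\sum_i\Big(1-\sqrt{1-\lambda_i(Q)^2}\Big)^2\le\sum_i\lambda_i(Q)^4\le\Psi^2 .$$ □

The next lemma is the source of the constant $2$. Below this level, a step that does not pass the minimizer of $f$ must raise a sufficiently small eigenvalue.

**Lemma 3.3** *Let $V\succeq rI$ with $r>0$ and $\Psi<2(1-r)$. If $\alpha\in(0,1]\cap(0,\bar\alpha)$ and $f'(\alpha)\le0$, then*

$$\lambda_{\min}(V^+)\ge r+\frac{\alpha\,(1-r-\Psi/2)}{1+\alpha/(2r)} .$$

*Proof* Let $u$ be a unit eigenvector of $V^+$ for $\lambda:=\lambda_{\min}(V^+)$, and put $u_\pm=\frac12(Z^{1/2}\pm Z^{-1/2})u$. Then $u_-=\Sigma u$ and $\|u_+\|^2=1+\|u_-\|^2$. Moreover,

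$$X(\alpha)Z^{-1/2}u=\lambda Z^{1/2}u,\qquad S(\alpha)Z^{1/2}u=\lambda Z^{-1/2}u .$$

Take the inner product of the first equation with $Z^{1/2}u=u_++u_-$ and of the second with $Z^{-1/2}u=u_+-u_-$. Adding the results and using $X(\alpha)+S(\alpha)=2W$, we obtain

$$u_-^T(W+\lambda I)u_-=u_+^T(W-\lambda I)u_+ . \tag{10}$$

By (9) and $V^+\succeq\lambda I$,

$$\frac{\alpha\Psi}2\ge\mathrm{Tr}\big(\Sigma(V+\lambda I)\Sigma\big)\ge u_-^T(V+\lambda I)u_- . \tag{11}$$

We have $V\succeq W-\alpha(1-r)I$ and $W\succeq(r+\alpha(1-r))I$. Hence, by (10), the right-hand side of (11) is at least

$$\big(r+\alpha(1-r)-\lambda\big)\|u_+\|^2-\alpha(1-r)\|u_-\|^2=\alpha(1-r)-(\lambda-r)\|u_+\|^2 .$$

It follows that

$$(\lambda-r)(1+\|u_-\|^2)\ge\alpha(1-r-\Psi/2)>0 .$$

In particular $\lambda>r$, so (11) gives $2r\|u_-\|^2\le\alpha\Psi/2\le\alpha$. Substituting this bound proves the lemma. □

## 4 Analysis of the centering step

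### 4.1 Regions of convergence

**Theorem 4.1** *Start the centering steps at a strictly feasible point with barrier value $\Psi_0$ and with $\ell(V)=\ell_0$.*

(i) *If $\Psi_0<2$, then rule (E) is well defined at every step and the iterates converge to the $\mu$-center. For $0<\tau\le1/2$ they satisfy $\Psi\le\tau$ after at most*

$$\frac{20}{2-\Psi_0}\Big(1+\log\frac1{\ell_0}\Big)+\log_2\log_2\frac1\tau$$

*steps.*

(ii) *If $\Psi_0<1$, then the iterates of rule (R) converge to the $\mu$-center for every $\gamma\in(0,1)$.*

*Proof* (i) Put $\eta=1-\Psi_0/2$. Consider an iterate with $\Psi\le\Psi_0$, and let $r=\min\{\lambda_{\min}(V),\eta/2\}$. Then $1-r-\Psi/2\ge\eta/2$. Lemma 3.2 shows that the step size $r/2$ is admissible and that

$$f(r/2)\le(1-r/2)\Psi . \tag{12}$$

Suppose that the minimizer in (E) does not exist. By convexity and (12), this requires $\bar\alpha\le1$ and $f'<0$ on $(0,\bar\alpha)$. Lemma 3.3 then gives $V^+\succeq rI$ on this whole interval. That is impossible, since $(\det V^+)^2=\det X(\alpha)\det S(\alpha)$ tends to zero as $\alpha\to\bar\alpha$.

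So a minimizer $\alpha$ exists, and $f'(\alpha)\le0$. By (8) and (12) we have $\alpha\ge r/4$. The bound in Lemma 3.3 increases with $\alpha$, whence

$$\lambda_{\min}(V^+)\ge(1+\eta/9)\,r .$$

Initially $r\ge\ell_0\eta/2$, and $\log(1+\eta/9)\ge\eta/10$. After $\lceil10\eta^{-1}\log(1/\ell_0)\rceil$ steps we therefore have $r=\eta/2$, and this remains true. By (12), another $\lceil6/\eta\rceil$ steps give $\Psi\le1/2$. From then on the new barrier value is at most $f(1)\le\Psi^2$, so $\lceil\log_2\log_2(1/\tau)\rceil$ further steps suffice. The three counts add up to at most the stated bound.

The iterates are feasible and have bounded duality gap. Since the problems are strictly feasible, the iterates are bounded. As $\Psi\to0$, every limit point satisfies $XS=\mu I$ and is thus the $\mu$-center.

(ii) Here $\bar\alpha>1$, so $\gamma\le\alpha\le1$. Convexity gives

$$f(\alpha)\le(1-\alpha)\Psi+\alpha\Psi^2\le\big(1-\gamma(1-\Psi_0)\big)\Psi .$$

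Hence $\Psi\to0$, and we conclude as in (i). □

### 4.2 A step near the boundary

To show that both regions are as large as possible, we first describe a step from a point with one very small eigenvalue.

**Lemma 4.1** *Let $\mathcal K$ be a compact set of pairs $(U,Q)\in\mathcal S_{++}^{n-1}\times\mathcal S^n$ with $|Q_{11}|>1$. Consider centering steps with $V=\mathrm{diag}(v,U)$ and $(U,Q)\in\mathcal K$, and write $q=Q_{11}$ and $\rho=\|I-U\|$. Fix one of the rules (E) and (R). For small $v>0$ the step is well defined, and there are $\Lambda,\omega>0$ and a matrix $K=\mathrm{diag}(\sqrt\Lambda,I)+O(v)$ such that*

$$K^{-1}X(\alpha)K^{-T}=K^TS(\alpha)K=\mathrm{diag}\big(\omega v,\ U+O(v)\big). \tag{13}$$

*For $q>1$, the limits of $\Lambda$ and $\omega$ as $v\to0$ are*

$$\Lambda_0=\frac{\rho^2+\sqrt{\rho^4+q^2-1}}{q-1},\qquad\omega_0=\frac q{\sqrt{\rho^4+q^2-1}}\qquad\text{for (E)}, \tag{14}$$

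$$\Lambda_0=\frac{\omega_0}{1-\gamma},\qquad\omega_0=\sqrt{(1-\gamma)\Big(1+\gamma\,\frac{q+1}{q-1}\Big)}\qquad\text{for (R)}. \tag{15}$$

*For $q<-1$ they are given by $\Lambda_0(q)=1/\Lambda_0(-q)$ and $\omega_0(q)=\omega_0(-q)$. All estimates and limits are uniform on $\mathcal K$.*

*Proof* Exchanging $X$ and $S$ replaces $Q$ by $-Q$ and $K$ by $K^{-T}$, so we may assume $q>1$. Put

$$\alpha=v\beta,\qquad x=1+(1+q)\beta,\qquad s=1+(1-q)\beta,\qquad\varphi(\beta)=\sqrt{xs}.$$

Fix a small $\epsilon>0$ and let $0\le\beta\le(1-\epsilon)/(q-1)$. The $(1,1)$ entries of $X(\alpha)$ and $S(\alpha)$ are $vx-v^2\beta$ and $vs-v^2\beta$. Their off-diagonal blocks are $O(v)$. Their lower blocks are $U+O(v)$ and have average $U+\alpha(I-U)$. By Schur complements, both matrices are positive definite for small $v$. On the other hand, $S(\alpha)_{11}<0$ for $\beta=1/(q-1)$. Since $\epsilon$ is arbitrary,

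$$\bar\alpha/v\to1/(q-1). \tag{16}$$

The matrix $M=X(\alpha)S(\alpha)=\mathrm{diag}(0,U^2)+O(v)$ has a simple eigenvalue near zero. Its right and left eigenvectors have the form $(1,c_1)$ and $(1,c_2)$ with $c_1,c_2=O(v)$. Set

$$K_1=\begin{pmatrix}1&-c_2^T\\c_1&I\end{pmatrix},\qquad X_1=K_1^{-1}X(\alpha)K_1^{-T},\qquad S_1=K_1^TS(\alpha)K_1 .$$

Then $M_1=X_1S_1=K_1^{-1}MK_1$ is block diagonal, and its two blocks have disjoint spectra. The identity $S_1M_1=M_1^TS_1$ forces $S_1$ to be block diagonal, and so is $X_1=M_1S_1^{-1}$. The diagonal blocks of $X_1$ and $S_1$ differ from those of $X(\alpha)$ and $S(\alpha)$ by $O(v^2)$.

Let $K_2$ be the square root of the NT scaling matrix of $(X_1,S_1)$, and put $K=K_1K_2$. Then $K=\mathrm{diag}(\sqrt\Lambda,I)+O(v)$ with $\Lambda=\sqrt{x/s}$, and (13) holds with $\omega=\varphi(\beta)+O(v)$. If we average the two expressions for the lower block in (13), the first-order terms coming from $K_2$ cancel. That block is therefore $U+\alpha(I-U)+O(v^2)$, and

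$$f(v\beta)=1+\rho^2-2v\big(\varphi(\beta)+\rho^2\beta\big)+O(v^2). \tag{17}$$

For rule (R), (16) gives $\beta\to\gamma/(q-1)$, and (15) follows.

For rule (E), note that $\varphi$ is strictly concave, that $\varphi'(0)=1$, and that $\varphi'\to-\infty$ as $\beta\to1/(q-1)$. Thus $\varphi(\beta)+\rho^2\beta$ has a unique maximizer $\beta^*$. It is interior and depends continuously on $(q,\rho)$. For each small $\epsilon'>0$, (17) and compactness give $f(v\beta^*)<f(v(\beta^*\pm\epsilon'))$ for all small $v$, uniformly on $\mathcal K$. By convexity $f$ has a minimizer, and every minimizer satisfies $|\alpha/v-\beta^*|<\epsilon'$. Finally, insert $\varphi'(\beta^*)=-\rho^2$ into the identities

$$2\varphi'=\frac{q+1}\Lambda-(q-1)\Lambda,\qquad(\varphi\varphi')^2+(q^2-1)\varphi^2=q^2 .$$

This gives (14). □

By (14), exact line search shrinks the small eigenvalue whenever $|q|>1$ and $\rho>1$. Here $\Psi$ is close to $1+\rho^2$, so the condition $\rho>1$ matches Theorem 4.1. The remaining difficulty is to keep $|q|>1$ while the scaling changes. We use an off-diagonal entry of the constraints to make $q$ alternate between values above $1$ and below $-1$.

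### 4.3 Sharpness of the regions

A quadruple $(A_1,A_2,X,S)$ with $X,S\succ0$ defines a problem with a strictly feasible starting point, through $b_i=\langle A_i,X\rangle$, $C=S$ and $y=0$. We take $\mu=1$.

**Theorem 4.2** *Let $\tau_1<\tau_2$, and assume one of the following:*

(i) *$\tau_1\ge2$ and rule (E) is used;*

(ii) *$\tau_1\ge1$ and rule (R) is used, with $\gamma$ sufficiently close to $1$ in terms of $\tau_1$ and $\tau_2$.*

*Then there is a nonempty open set of quadruples in $(\mathcal S^3)^2\times(\mathcal S^3_{++})^2$ for which all centering steps are well defined and all iterates satisfy $\tau_1<\Psi<\tau_2$. The iterates converge to a pair of singular matrices with positive duality gap.*

*Proof* Choose $\rho>0$ with $\tau_1<1+\rho^2<\tau_2$. In case (i) we have $\rho>1$. For a small $a>0$, to be fixed below, put $c=\sqrt{1+a^2}$ and

$$A_1^\circ=\begin{pmatrix}a&c/\sqrt2&0\\c/\sqrt2&1&0\\0&0&0\end{pmatrix},\quad A_2^\circ=\begin{pmatrix}c&a/\sqrt2&0\\a/\sqrt2&0&0\\0&0&1\end{pmatrix},\quad U^\circ=\begin{pmatrix}1+\rho&0\\0&1\end{pmatrix}.$$

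We say that an iterate is in the state $(B_1,B_2,U,p,v)$ if, for some nonsingular $H$,

$$X=H\,\mathrm{diag}(pv,U)H^T,\qquad S=H^{-T}\mathrm{diag}(v/p,U)H^{-1},\qquad B_i=H^TA_iH. \tag{18}$$

Let $G_p=\mathrm{diag}(\sqrt p,1,1)$. Scaling by $G=HG_p$ gives $V=\mathrm{diag}(v,U)$ and the constraint matrices $G_pB_iG_p$. By (6), $Q$ is a continuous function of the state, also at $v=0$, as long as $B_1$ and $B_2$ are linearly independent. We abbreviate $\pi=(B_1,B_2,U)$ and $\pi^\circ=(A_1^\circ,A_2^\circ,U^\circ)$.

*Step 1: the entry $Q_{11}$ for $\pi=\pi^\circ$ and $v=0$.* In the orthonormal system $E_{11}$, $(E_{12}+E_{21})/\sqrt2$, $E_{22}$, $E_{33}$, the scaled constraint matrices have the coordinates

$$(ap,\ c\sqrt p,\ 1,\ 0),\qquad(cp,\ a\sqrt p,\ 0,\ 1).$$

Their Gram determinant is $\Gamma=(1+p)(1+2a^2p+p^2)$. Solving the normal equations shows that $\Pi E_{11}$ is their linear combination with the coefficients $ap(1-p)/\Gamma$ and $cp(1+p)/\Gamma$. Since $I-V=E_{11}-\rho E_{22}$ and $\Pi$ is self-adjoint, (6) gives

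$$\begin{aligned}Q_{11}=q(p)&:=1+\frac{2p\,[\rho a(1-p)-p(1+2a^2+p)]}{\Gamma}\\&=\frac{1-p}{1+p}\Big(1+\frac{2(1+\rho a)p}{1+2a^2p+p^2}\Big).\end{aligned}$$

The second expression shows that $q(1/p)=-q(p)$. The first shows that

$$q(at)=1+2a^2t(\rho-t)+O(a^3)\qquad(a\to0), \tag{19}$$

uniformly for $t$ in a compact subset of $(0,\rho)$.

*Step 2: the motion of $p$ in the limit $v\to0$.* In this limit, a step replaces $p$ by $p\Lambda_0(q(p))$. Define

$$T_a(t)=\frac1{a^2t\,\Lambda_0(q(at))}.$$

The value $p=at$ is mapped to $1/(aT_a(t))$. By the symmetries of $q$ and $\Lambda_0$, the value $p=1/(at)$ is mapped to $aT_a(t)$.

In case (i), (14) and (19) give

$$T_a(t)\to(\rho-t)/\rho^2\qquad(a\to0),$$

locally uniformly on $(0,\rho)$. The limit has the fixed point $\rho/(1+\rho^2)$ and the slope $-1/\rho^2\in(-1,0)$. Also $\omega_0<1$, because $\rho>1$.

In case (ii), define $a$ by $1-\gamma=a^2\rho^2/18$, so that $a\to0$ as $\gamma\to1$. Then (15) and (19) give, locally uniformly,

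$$T_a(t)\to\rho\sqrt{\frac{\rho-t}{18t}},\qquad\omega_0\to\frac\rho{\sqrt{18t(\rho-t)}} .$$

The first limit has the fixed point $\rho/3$, where its slope is $-3/4$ and the second limit equals $1/2$.

In either case, the limit map sends a small closed interval $J$ centered at its fixed point into the interior of $J$. For small $a$ the same is true of $T_a$. Fix such an $a$ and put

$$\mathcal J=\{at:t\in J\}\cup\{1/(at):t\in J\}.$$

If $J$ and $a$ are small enough, then every $p\in\mathcal J$ satisfies

$$|q(p)|>1,\qquad p\Lambda_0(q(p))\in\operatorname{int}\mathcal J,\qquad\omega_0(q(p))<1. \tag{20}$$

*Step 3: an invariant set.* Apply Lemma 4.1 to the states with $p\in\mathcal J$, $\pi$ near $\pi^\circ$, and $v$ small. Since $G_pK=(I+O(v))G_{p\Lambda}$, the next iterate has the form (18) with

$$p^+=p\Lambda,\qquad v^+=\omega v,\qquad H^+=H(I+O(v)),\qquad\pi^+=\pi+O(v).$$

By (20), continuity, and the compactness of $\mathcal J$, there are $\epsilon>0$, $\bar\omega<1$ and $L\ge1$ with the following property. If $p\in\mathcal J$, $\|\pi-\pi^\circ\|\le\epsilon$ and $0<v\le\epsilon$, then

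$$p^+\in\mathcal J,\qquad v^+\le\bar\omega v,\qquad\|\pi^+-\pi\|\le Lv,\qquad\tau_1<\Psi<\tau_2 .$$

Consequently every step preserves the conditions

$$p\in\mathcal J,\qquad v>0,\qquad\|\pi-\pi^\circ\|+\frac{Lv}{1-\bar\omega}<\epsilon . \tag{21}$$

Along such a sequence $v$ tends to zero geometrically. Hence $U$ converges to a positive definite matrix, and $H$ and $H^{-1}$ converge. By (18), $X$ and $S$ converge to matrices of rank two, and the duality gap tends to $\lim\|U\|^2>0$.

*Step 4: openness.* Take $A_i=A_i^\circ$, $H=I$, $U=U^\circ$ and $p\in\mathcal J$, and take $v<1$ so small that (21) holds. The NT scaling is continuous, and so is the eigenvector for the simple eigenvalue $v$ of $V$. Every nearby quadruple therefore has the form (18) with the same $p$ and with nearby $H$, $U$ and $v$. It satisfies (21) as well. □

Thus $2$ is the largest number $\tau^*$ such that rule (E) always converges from $\Psi<\tau^*$. Likewise, $1$ is the largest number that works for rule (R) with every fraction. The step sizes in this example are small, so case (i) also holds if the line search is not restricted to $\alpha\le1$.

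## 5 Analysis of a large update

### 5.1 A safe step size

Convergence from any level can be restored by much shorter steps.

**Theorem 5.1** *Start at a strictly feasible point with barrier value $\Psi_0\ge1$ and with $\ell(V)=\ell_0$. Use the step size*

$$\alpha=\frac{\ell(V)}{4\Psi}$$

*as long as $\Psi\ge1$. Then the iterates are strictly feasible and satisfy $\ell(V)\ge\min\{\ell_0,1/2\}$. They reach $\Psi<1$ within $8\Psi_0/\ell_0$ steps.*

*Proof* Let $r=\min\{\ell(V),1/2\}$, so that $\alpha\le r/(2\Psi)\le r/2$. In Lemma 3.2 we have

$$w^2-\alpha^2\Psi\ge r^2+\alpha r-\alpha r/2>r^2 .$$

Hence the step is strictly feasible and $V^+\succeq rI$. Furthermore,

$$f(\alpha)\le(1-\alpha)\Psi=\Psi-\ell(V)/4\le\Psi-\ell_0/8 .$$

The number of steps is at most $8(\Psi_0-1)/\ell_0+1\le8\Psi_0/\ell_0$. □

After this phase Theorem 4.1 applies. We now show that neither the step size nor the number of steps can be improved by more than a constant factor, even for a point generated by the IIPM itself.

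### 5.2 A family of problems

For $\kappa>0$ and $g\in\mathbb R^{n-2}$, let

$$A_1=E_{11},\qquad A_2=\kappa(E_{12}+E_{21})+\mathrm{diag}(0,0,g). \tag{22}$$

**Lemma 5.1** *Let $\mu=1$, and let $X=\mathrm{diag}(X_B,x)$ and $S=\mathrm{diag}(S_B,s)$ be positive definite, where*

$$X_B=\begin{pmatrix}d&t\\t&z\end{pmatrix},\qquad S_B=\begin{pmatrix}z&-t\\-t&d\end{pmatrix}.$$

*Put $v=\sqrt{\det X_B}$ and $p_j=\sqrt{x_j/s_j}$. Then the eigenvalues of $V$ are $v$, $v$ and the numbers $\sqrt{x_js_j}$. A centering step for (22) preserves the form of $X$ and $S$. With*

$$h=\frac{2\kappa\sum_jg_j(x_j-p_j)}{2\kappa^2+\sum_jg_j^2p_j^2},$$

*it satisfies*

$$\Delta s_j=-\frac h\kappa g_j,\qquad\Delta x_j=2(p_j-x_j)+\frac h\kappa g_jp_j^2, \tag{23}$$

$$(v^+)^2=v^2+2\alpha v(1-v)-\alpha^2h^2 . \tag{24}$$

*Proof* We have $X_BS_B=v^2I$. The NT scaling matrix of the block is $P_B=X_B/v$, which has determinant one. Let

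$$\Delta X_B=\begin{pmatrix}0&h\\h&\Delta z\end{pmatrix},\qquad\Delta S_B=\begin{pmatrix}\Delta z&-h\\-h&0\end{pmatrix},$$

where $\Delta z$ is defined by $d\,\Delta z-2th=2v(1-v)$. We check that these blocks and (23) solve (4).

First, $\Delta S=\Delta z\,A_1-(h/\kappa)A_2$ and $\langle A_1,\Delta X\rangle=0$. The definition of $h$ gives $\langle A_2,\Delta X\rangle=0$. The third equation of (4) holds in the scalar coordinates by (23).

For the block, apply the identity $Y+\operatorname{adj}Y=(\mathrm{Tr}\,Y)I$ to $Y=P_B^{-1/2}\Delta X_BP_B^{-1/2}$. Since $\Delta S_B=\operatorname{adj}\Delta X_B$, this gives

$$\Delta X_B+P_B\Delta S_BP_B=\langle P_B^{-1},\Delta X_B\rangle P_B=2(1-v)P_B=2(P_B-X_B).$$

Expanding $\det(X_B+\alpha\Delta X_B)$ gives (24). □

### 5.3 Complexity analysis

**Theorem 5.2** *Let $n$ be even and $0<\theta<1$ with $n\theta^2\ge18$. Let $0<\tau\le n\theta^2/7$ and $\varepsilon\le n$. There is a problem with $m=2$ that satisfies (2) with $\zeta=1$, and for which the first feasibility step in Fig. 1 ends on the central path of the new perturbed problems. The centering loop that follows has these properties.*

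(i) *For every choice of step sizes it takes at least $10^{-7}n\theta^2$ steps.*

(ii) *If all step sizes satisfy $10^5\,\ell(V)/\Psi\le\alpha<\bar\alpha$, then it never ends and $\lambda_{\min}(V)\to0$.*

(iii) *The conclusion of (ii) holds for rule (E) if $\theta\sqrt n\ge1.2\cdot10^6$, and for rule (R) if $\gamma\theta\sqrt n\ge3\cdot10^5$.*

*Proof* Write $n=2k+2$ and $p_0=\sqrt{(1+\theta)/(1-\theta)}$. In (22) take $\kappa=p_0\sqrt k$, and let $g$ consist of $k$ entries $2$ followed by $k$ entries $-1$. Put $b=(0,2k)^T$ and $C=0$. Then $X^*=\mathrm{diag}(0,0,I_k,0_k)$, $y^*=0$, $S^*=0$ is optimal and satisfies (2).

The initial residuals are $r_b^0=(-1,k)^T$ and $R_C^0=-I$. System (3) is solved by

$$\Delta^fX=-\Delta^fS=\theta\,\mathrm{diag}(-1,1,\dots,1),\qquad\Delta^fy=(-2\theta,0)^T .$$

The new iterate satisfies $XS=(1-\theta^2)I$, so it is central. The new barrier parameter is $\mu=1-\theta$.

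Apply (5) with $G=\mathrm{diag}(p_0^{-1/2},p_0^{1/2},\dots,p_0^{1/2})$. Up to scalar factors, the constraint matrices become (22) with $\kappa=\sqrt k$. The iterate becomes

$$X=S=(1+\sigma)I,\qquad\sigma=\sqrt{1+\theta}-1 .$$

Since $(\sqrt2-1)\theta\le\sigma\le\theta/2$, the barrier value $\Psi_0=n\sigma^2$ satisfies $3\le n\theta^2/6\le\Psi_0\le n\theta^2/4$.

Lemma 5.1 applies to all subsequent iterates. By (23), $x$ and $s$ stay constant within each of the two groups of $k$ coordinates. We index the groups by $1$ and $2$. Then

$$h=\sqrt k\,\xi,\qquad\xi=\frac{4(x_1-p_1)-2(x_2-p_2)}{2+4p_1^2+p_2^2}.$$

Suppose that $x_1,x_2,s_1,s_2$ are within $\sigma/20$ of $1+\sigma$. They are then at least $1$, so $|p_j-1|\le\sigma/20<0.021$ and $0.9\sigma\le x_j-p_j\le1.1\sigma$. The numerator of $\xi$ lies in $[1.4\sigma,2.6\sigma]$, and the denominator lies in $[6.7,7.3]$. Hence $\sigma/6\le\xi\le0.4\sigma$, and (23) gives $|\Delta x_j|,|\Delta s_j|\le3\sigma$.

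By induction, these bounds hold at every iterate for which the sum of the preceding step sizes is at most $1/60$. At such an iterate, $k\ge n/4$ and (8) give

$$h^2\ge\frac{\Psi_0}{144},\qquad\Psi\ge\frac{29}{30}\Psi_0>\frac{n\theta^2}7\ge\tau . \tag{25}$$

So the loop cannot end before the sum of the step sizes exceeds $1/60$.

(i) If the sum never exceeds $1/60$, there is nothing to prove. Otherwise let $N$ be the first index with $T:=\alpha_0+\dots+\alpha_{N-1}>1/60$. Sum (24) over these $N$ steps, using $v_0^2<2$ and $2v(1-v)\le1/2$. Since $v_N^2>0$, we obtain

$$2+\frac T2\ge\frac{\Psi_0}{144}\sum_{i<N}\alpha_i^2\ge\frac{\Psi_0T^2}{144N}.$$

The function $T^2/(2+T/2)$ is increasing and equals $1/7230$ at $T=1/60$. Therefore

$$N\ge\frac{\Psi_0}{144\cdot7230}\ge10^{-7}n\theta^2 .$$

(ii) We prove by induction that

$$100(\alpha_0+\dots+\alpha_{i-1})\le v_0-v_i . \tag{26}$$

If (26) holds for $i$, then $v=v_i<\sqrt2$ and the sum of the step sizes is below $1/60$. Hence (25) applies. Moreover, $\ell(V)\ge v/\sqrt2$ and $\Psi\le2+1.05^2\Psi_0\le2\Psi_0$. The assumption on $\alpha$ now gives

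$$\alpha h^2\ge\frac{10^5\,v}{288\sqrt2}\ge202\,v .$$

By (24), $(v^+)^2\le v^2-200\alpha v$, and thus $v-v^+\ge100\alpha$. This proves (26) for $i+1$.

So (25) holds at all iterates, and the loop never ends. The step sizes are summable and bounded below by a fixed positive multiple of $v_i$. Hence $v_i\to0$.

(iii) It suffices to verify the assumption of (ii) at each iterate that satisfies (25). At such an iterate $\delta\ge\theta\sqrt n/3>1$.

Lemma 3.2 gives $\bar\alpha\ge\ell(V)/\delta$. Rule (R) therefore takes $\alpha\ge\gamma\delta\,\ell(V)/\Psi$, and $\gamma\delta\ge10^5$.

For rule (E), note that $V$ is scalar on the $2\times2$ block, so $V$ and $Q$ commute. In a common eigenbasis,

$$\mathrm{Tr}V^+=\sum_i\sqrt{(W_{ii}+\alpha Q_{ii})(W_{ii}-\alpha Q_{ii})}.$$

Each term is concave in $\alpha$. If $\bar\alpha\le1$, then $W\succ0$ at $\bar\alpha$, so in some term exactly one factor vanishes there. Thus $f'\to+\infty$ as $\alpha\to\bar\alpha$. In all cases, then, the minimizer exists.

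Lemma 3.2 gives $f(\beta)\le(1-\beta)\Psi$ for $\beta=\ell(V)/(2\delta)$. By (8) the minimizer satisfies $\alpha\ge\beta/2=\delta\,\ell(V)/(4\Psi)$, and $\delta/4\ge10^5$. □

On this problem the rule of Theorem 5.1 reaches $\Psi<1$ within $2n\theta^2$ steps, so the order in (i) is exact. For constant $\theta$, the first update costs $\Omega(n)$ steps. This is the same order that the full-step algorithm of [17] spends on an equal reduction of $\mu$.

## 6 Numerical example

The constants in Theorem 5.2 are crude. The following feasible problem shows that a large update from an exact center can fail for small data as well.

*Example 1* Consider

$$\min\{10\,\mathrm{Tr}X:\ X_{11}=10,\ \sqrt2X_{12}+X_{33}=10,\ X\succeq0\},\qquad X\in\mathcal S^3 .$$

The point $X=S=10I$, $y=0$ is its center for $\mu=100$. We reduce $\mu$ to $1$ and apply rule (E).

Lemma 5.1 applies with $\kappa=1/\sqrt2$ and $g=1$. It shows that $x=s$ is preserved, with $h=(x-1)/\sqrt2$ and $h^+=(1-\alpha)h$. Thus

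$$\Psi=2(1-v)^2+2h^2 .$$

By (24), the point $(v^+,h^+)$ moves on the circle through $(v,h)$ with center $(0,\,h-v(1-v)/h)$. Exact line search selects the point of this circle nearest to $(1,0)$, provided that the corresponding step size lies in $(0,1]$. That point is

$$v^+=\frac v{\sqrt{v^2+h^2}},\qquad h^+=(1-v^+)\Big(h-\frac{v(1-v)}h\Big). \tag{27}$$

The proviso holds whenever $0<h^+<h$, which is the case throughout. The first iterates, rounded, are as follows.

| Step | $v$ | $h$ | $\Psi$ |
|---|---|---|---|
| 0 | 10.0000 | 6.364 | 243.00 |
| 1 | 0.8436 | 3.206 | 20.61 |
| 2 | 0.2545 | 2.360 | 12.25 |
| 3 | 0.1072 | 2.035 | 9.88 |
| 4 | 0.0526 | 1.883 | 8.89 |

If $v\le1$ and $h\ge3/2$, then (27) gives $v^+\le2v/3$ and $h-5v/3\le h^+<h$. Hence $h-5v$ does not decrease. After step 4 this quantity exceeds $1.6$. It follows that $v\to0$ while $\Psi$ decreases to a limit above $7$.

## 7 Concluding remarks

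The barrier function of the kernel $(t-1)^2$ is convex along the centering direction, and it can be minimized safely over $(0,1]$ from every point with $\Psi<2$. Above this level, descent no longer keeps the iterates away from the boundary. The large-update method proposed in [17] therefore cannot rely on exact line search or on a fixed ratio test along this direction. The step size $\ell(V)/(4\Psi)$ is safe, but one update by a constant factor can cost $\Omega(n)$ steps under any rule.

Our examples use off-diagonal entries, so they do not determine the region of convergence of exact line search for LO. Also, Theorem 5.2 concerns a single update. We do not know whether one problem can force the same cost at every update.
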